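# A sharp threshold for generic Robinson metric regularity of smooth weak vector equilibrium problems on semialgebraic sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Li expressed the contingent derivative of the solution mapping of a weak vector equilibrium problem through a set-valued gap function, assuming Robinson metric regularity. We ask when this assumption is typical. Consider a smooth bifunction with $m$ criteria that vanishes on the diagonal, a semialgebraic ordering cone, and a compact semialgebraic feasible set of dimension $k\ge1$. No convexity or monotonicity of the problem is assumed. If $m\ge 2k$, then after almost every perturbation by a linear and a proximal term the assumption holds at all solutions. If $m<2k$, then for every such cone and feasible set both the assumption and the derivative formula fail at some solution for an open set of bifunctions. In $\ell$-parameter families, the formula typically holds at all parameters exactly when $m\ge 2k+\ell$. For smooth vector variational inequalities with $m\ge2$ on a semialgebraic convex body in $\mathbb R^n$, the threshold for Robinson metric regularity is $2n-1$.

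*Keywords:* Weak vector equilibrium problem; Set-valued gap function; Robinson metric regularity; Contingent derivative; Sard theorem

## 1. Introduction

We consider the parametric weak vector equilibrium problem (PWVEP) of finding $x\in K(p)$ with
$$f(x,y,p)\notin-\operatorname{int}C,\qquad\forall y\in K(p).$$
Here $p$ lies in a Euclidean space $\Lambda$, the set $K(p)\subset X:=\mathbb R^n$ is compact, $f$ takes values in $Z:=\mathbb R^m$, and $C\subset Z$ is a closed convex pointed cone with nonempty interior. We call $m$ the number of criteria and denote the solution set by $S(p)$. We always assume $f(x,x,p)=0$, as is the case for vector optimization problems and vector variational inequalities (VVIs). Smooth means $C^\infty$, and $d(x,\emptyset)=\infty$.

For $x\in K(p)$, let
$$V(p,x):=\min\nolimits_{\operatorname{int}C}f(x,K(p),p)$$
be the set of weakly minimal points of $f(x,K(p),p)$. Put $V(p,x):=\emptyset$ for $x\notin K(p)$. Then $x\in S(p)$ if and only if $0\in V(p,x)$. Set-valued gap functions of this kind go back to Chen et al. [5].

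The mapping $S$ is *Robinson metrically regular* around $(\hat p,\hat x)\in\operatorname{gph}S$ if there are $\mu,\gamma>0$ such that
$$d(x,S(p))\le\mu\,d(0,V(p,x))\quad\text{for all }(p,x)\text{ near }(\hat p,\hat x)\text{ with }d(0,V(p,x))<\gamma. \tag{1}$$
Li and Li [12, Theorem 2.1] showed that (1) gives
$$DS(\hat p,\hat x)(p)=\{x\mid 0\in DV(\hat p,\hat x,0)(p,x)\}, \tag{2}$$
where $D$ denotes the contingent derivative, whose graph is the contingent cone to the graph. Their explicit formula for $DS$ is deduced from this relation under further hypotheses, and they showed by an example that (1) cannot be omitted. However, their sufficient condition for (1), [12, Theorem 2.2], never applies to the gap function. It requires the partial contingent derivative of $V$ to be surjective, whereas $V$ takes no values in $\operatorname{int}C$.

Related estimates have been studied by many authors. Deng and Yang [8] and Liu et al. [13] obtained linear error bounds for linear vector optimization problems. Tanabe et al. [16] obtained square-root bounds under strong convexity, and Pham et al. [15] obtained Hölder bounds for polynomial data. Han [10] recently characterized global error bounds for a scalar merit function. For vector equilibrium problems, Bednarczuk [2] proved Hölder stability under strong pseudomonotonicity. Generic regularity is known for semialgebraic set-valued mappings [7,11], for scalar semialgebraic optimization [9], and for smooth scalar semi-infinite constraints indexed by a compact manifold [1].

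It does not seem to have been asked whether (1) holds for a typical smooth problem. One might expect that it does not, since scalar gap functions grow only quadratically near interior solutions. But the set-valued gap function can grow faster. Take $K=[-2,2]$, $C=\mathbb R^2_+$ and $f(x,y)=\phi(y)-\phi(x)$ with $\phi(y)=((y-1)^2,(y+1)^2)$. Then $S=[-1,1]$. At $x=1+t$, $0<t\le1$, the scalar gap $\max_y\min_i(-f_i(x,y))$ equals $t^2$, while $d(0,V(x))\ge2\sqrt2\,t$.

We show that the answer depends only on dimensions. Let $C$ and $K$ be semialgebraic, let $k\ge1$ be the dimension of the feasible set, and perturb a smooth bifunction by a linear and a proximal term.

* For almost every parameter, the solutions at which (1) fails form a set of Hausdorff dimension at most $2k-m-1$. There are none if $m\ge2k$ (Theorem 3.1).
* If $m\ge2k+\ell$, then almost every perturbation of an $\ell$-parameter family satisfies (2) at every parameter and every solution (Theorem 3.2).
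* Both thresholds are exact for every such cone and every fixed feasible set (Theorem 3.3).
* For linearly perturbed VVIs with $m\ge2$ on a convex body, the exact threshold for (1) is $2n-1$ (Theorem 3.4).

For the usual scalarized gap function, no number of criteria suffices (Example 3.1).

The number $2k$ is the one in Whitney's immersion theorem [17], and Proposition 3.3 adapts his general position argument. For an optimization problem, a bi-Lipschitz objective gives (1) at once. For an equilibrium problem, it only shows that $x$ is close to an efficient response to $x$, and this response need not be a solution. To pass from the response to a solution, we prove that $S$ is Lipschitz around almost every parameter, for every $m$. The results of [1,7,11] do not give this, because $f$ is not semialgebraic and the index $y=x$ is always active.

In Section 2 we prove an implicit multifunction theorem for smooth systems with a semialgebraic index mapping whose graph need not be closed. In Section 3 we bring the PWVEP into this form by blowing up the diagonal, and we prove the results above.

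## 2. An implicit multifunction theorem

From now on $C$ is semialgebraic. Fix $e\in\operatorname{int}C$, let $C^*$ be the dual cone, and put
$$\Delta:=\{\lambda\in C^*\mid\langle\lambda,e\rangle=1\},\qquad \xi(\zeta):=\max_{\lambda\in\Delta}\langle\lambda,\zeta\rangle .$$
This is the Gerstewitz function. It is sublinear and satisfies $\xi(\zeta+se)=\xi(\zeta)+s$, $\{\xi\le0\}=-C$ and $\{\xi<0\}=-\operatorname{int}C$.

We use the dimension theory of semialgebraic sets [3] and the following two facts.

**(F1)** A semialgebraic set $E$ has a finite Whitney stratification into smooth semialgebraic manifolds, compatible with any finite family of semialgebraic subsets [3, Section 9.7]. We write $T_\omega E$ for the tangent space at $\omega$ of the stratum through $\omega$. Whitney's condition (a) has the following consequence. If $\omega_i\to\omega$ in $E$, linear forms $\alpha_i$ converge to $\alpha$, and the norm of $\alpha_i$ on $T_{\omega_i}E$ tends to zero, then $\alpha$ vanishes on $T_\omega E$.

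**(F2)** A compact-valued mapping with bounded semialgebraic graph is locally Lipschitz in the Hausdorff metric, relative to its domain, outside a semialgebraic subset of the domain of smaller dimension [7] (see also [11]). By induction on the dimension, the domain splits into finitely many semialgebraic pieces on each of which the mapping is locally Lipschitz.

We first record a form of Sard's theorem which needs no transversality assumption.

**Lemma 2.1.** *Let $R$ be a smooth manifold, let $H$ be a smooth mapping from $R\times\mathbb R^j$ to a Euclidean space, and let $Q$ be a smooth submanifold of that space. Consider the points $q\in\mathbb R^j$ for which there exist $\omega\in R$ with $H(\omega,q)\in Q$ and a normal vector $\nu$ to $Q$ at $H(\omega,q)$ such that*
$$\nu^T\nabla_\omega H(\omega,q)=0,\qquad \nu^T\nabla_qH(\omega,q)\ne0 .$$
*These points form a null set.*

**Proof.** Cover $Q$ by countably many open sets, in each of which $Q$ is the zero set of a submersion $\psi$. Fix one of them and let $G_i$ be the components of $\psi\circ H$. For an index set $I$, let $R_I$ be the set where the functions $G_i$, $i\in I$, vanish and have linearly independent differentials. It is a smooth manifold.

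Given $(\omega,q,\nu)$ as in the statement, choose $I$ so that the $\nabla G_i(\omega,q)$, $i\in I$, form a basis of the span of all the $\nabla G_i(\omega,q)$. Then $(\omega,q)\in R_I$. The form $\nu^T\nabla H=(0,\nu^T\nabla_qH)$ lies in this span, so it vanishes on the tangent space of $R_I$. Hence $q$ is a critical value of the projection $R_I\to\mathbb R^j$, and Sard's theorem applies. □

Let $B\subset\mathbb R^N$ be compact and semialgebraic. Let $Y:B\rightrightarrows\mathbb R^{N'}$ be lower semicontinuous with bounded semialgebraic graph; its values may be empty. Let $g:\mathbb R^N\to\mathbb R^{N''}$ and $h:\mathbb R^N\times\mathbb R^{N'}\to Z$ be smooth. We study the implicit multifunction
$$\Sigma(q,s):=\{z\in B\mid g(z)=q,\ \ h(z,w)+se\notin-\operatorname{int}C\ \ \forall w\in Y(z)\}.$$
With the convention $\sup\emptyset=-\infty$, put
$$\sigma(z):=\sup_{w\in Y(z)}\bigl(-\xi(h(z,w))\bigr),\qquad \rho(z,q,s):=\|g(z)-q\|+\max\{\sigma(z)-s,0\}.$$
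These functions are lower semicontinuous, and $\Sigma(q,s)$ is the zero set of $\rho(\cdot,q,s)$.

**Theorem 2.1.** *For almost every $(\hat q,\hat s)$ there are $\mu,\gamma>0$ such that*
$$d(z,\Sigma(q,s))\le\mu\,\rho(z,q,s)$$
*whenever $z\in B$, $\|(q,s)-(\hat q,\hat s)\|<\gamma$ and $\rho(z,q,s)<\gamma$.*

The proof combines the reduction to finitely many active indices used in [1] with the use of Whitney's condition (a) in [4,11].

**Proof.** *Step 1: Stratifications.* Replace each $Y(z)$ by its closure, which does not change $\sigma$. By (F1) and (F2), $B$ has a Whitney stratification such that, on each stratum $M$, the mapping $Y$ is either empty-valued, or nonempty-valued and locally Lipschitz. In the second case $\sigma|_M$ is locally Lipschitz.

Give $E:=\operatorname{cl}\operatorname{gph}Y$ a Whitney stratification compatible with the sets $\operatorname{gph}(Y|_M)$. Then give the compact set
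$$\tilde E:=\{(z,w_0,\dots,w_N)\mid (z,w_j)\in E,\ j=0,\dots,N\}$$
a Whitney stratification such that each of the $N+1$ projections to $E$ sends strata into strata.

*Step 2: Gradients of $\sigma$.* Let $M$ be a stratum on which $Y$ is nonempty-valued, and let $z\in M$. Let $a$ be a limiting gradient of $\sigma|_M$ at $z$, that is, a limit of gradients at points of differentiability tending to $z$. We claim that there are $w\in Y(z)$ and $\lambda\in\Delta$ with
$$\begin{gathered}\langle\lambda,h(z,w)\rangle=\xi(h(z,w))=-\sigma(z),\\ \langle a,\dot z\rangle+\langle\lambda,\nabla h(z,w)(\dot z,\dot w)\rangle=0,\qquad\forall(\dot z,\dot w)\in T_{(z,w)}E.\end{gathered} \tag{3}$$

Suppose first that $\sigma|_M$ is differentiable at $z$ with gradient $a$. Choose $w\in Y(z)$ attaining $\sigma(z)$. The stratum of $E$ through $(z,w)$ lies in $\operatorname{gph}(Y|_M)$. On this stratum, $\sigma(z')+\xi(h(z',w'))$ is nonnegative and vanishes at $(z,w)$, so its directional derivatives there are nonnegative. They are the maxima of the linear forms in the second line of (3), taken over the compact convex set of $\lambda\in\Delta$ satisfying the first line. By separation, one of these forms vanishes on $T_{(z,w)}E$.

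The general case follows by passing to the limit, using (F1) and the continuity of $Y|_M$.

*Step 3: Multipliers at an exceptional value.* Suppose that the conclusion fails at $(\hat q,\hat s)$. Then there are $(q_i,s_i)\to(\hat q,\hat s)$ and $z_i'\in B$ with
$$\rho_i:=\rho(z_i',q_i,s_i)\to0,\qquad d(z_i',\Sigma(q_i,s_i))>i\rho_i .$$
Let $z_i$ minimize $\rho(\cdot,q_i,s_i)+i^{-1}\|\cdot-z_i'\|$ over $B$. Then $\|z_i-z_i'\|\le i\rho_i$, and therefore $0<\rho(z_i,q_i,s_i)\le\rho_i$. We may assume that all $z_i$ lie in one stratum $M$ and that $z_i\to\hat z$. Then $g(\hat z)=\hat q$.

Clarke's sum and chain rules [6], applied on $M$, give a vector $\eta_i$, a number $\tau_i\ge0$ and a Clarke subgradient $a_i$ of $\sigma|_M$ at $z_i$ such that
$$|\langle\eta_i,\nabla g(z_i)\dot z\rangle+\tau_i\langle a_i,\dot z\rangle|\le\|\dot z\|/i,\qquad\forall\dot z\in T_{z_i}M. \tag{4}$$
If $\sigma(z_i)<s_i$, then $\tau_i=0$ and the second term is absent. Since $\rho(z_i,q_i,s_i)>0$, we have $\max\{\|\eta_i\|,\tau_i\}=1$.

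If $\tau_i=0$ for infinitely many $i$, then (F1) shows that $\hat q$ is a critical value of the restriction of $g$ to a stratum of $B$. Such pairs $(\hat q,\hat s)$ form a null set. So assume that $\tau_i>0$ for all $i$. Then $\sigma(z_i)\to\hat s$.

By Carathéodory's theorem, $a_i=\sum_{j=0}^Nt_{ij}a_{ij}$ is a convex combination of limiting gradients. Let $w_{ij}$ and $\lambda_{ij}$ correspond to $a_{ij}$ as in (3), and put $\omega_i:=(z_i,w_{i0},\dots,w_{iN})$. If $(\dot z,\dot w_0,\dots,\dot w_N)\in T_{\omega_i}\tilde E$, then $(\dot z,\dot w_j)\in T_{(z_i,w_{ij})}E$ and $\dot z\in T_{z_i}M$. Hence (3) and (4) give
$$\Bigl|\langle\eta_i,\nabla g(z_i)\dot z\rangle-\sum_j\tau_it_{ij}\langle\lambda_{ij},\nabla h(z_i,w_{ij})(\dot z,\dot w_j)\rangle\Bigr|\le\|\dot z\|/i .$$

Pass to a subsequence along which $\omega_i\to\hat\omega=(\hat z,w_0,\dots,w_N)$, $\eta_i\to\eta$, $\tau_it_{ij}\to\alpha_j$ and $\lambda_{ij}\to\lambda_j$. By (F1),
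$$\langle\eta,\nabla g(\hat z)\dot z\rangle-\sum_j\alpha_j\langle\lambda_j,\nabla h(\hat z,w_j)(\dot z,\dot w_j)\rangle=0\quad\text{on }T_{\hat\omega}\tilde E. \tag{5}$$
Moreover, $(\eta,\sum_j\alpha_j)\ne0$. By the first line of (3), the points $\zeta_j:=h(\hat z,w_j)+\hat se$ satisfy $\zeta_j\in-C$ and $\langle\lambda_j,\zeta_j\rangle=0$.

*Step 4: Conclusion.* Fix a stratification of $-C$ and let $Q_j$ be the stratum through $\zeta_j$. The form $\lambda_j$ attains its maximum over $-C$ at $\zeta_j$, so it is normal to $Q_j$ there. Let $R$ be the stratum of $\tilde E$ through $\hat\omega$, and put
$$H(\omega,q,s):=\bigl(g(z)-q,\ (h(z,w_j)+se)_j\bigr),\qquad Q:=\{0\}\times\prod_jQ_j,\qquad \nu:=\bigl(\eta,(-\alpha_j\lambda_j)_j\bigr).$$
At $(\hat\omega,\hat q,\hat s)$ we have $\nu^T\nabla_\omega H=0$ by (5), while $\nu^T\nabla_{(q,s)}H=-(\eta,\sum_j\alpha_j)\ne0$. There are only finitely many pairs $(R,Q)$, so Lemma 2.1 shows that $(\hat q,\hat s)$ lies in a fixed null set. □

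## 3. Robinson metric regularity of the solution mapping for the PWVEP

We make the following assumptions, in which $\ell=0$ is allowed.

**(A1)** The mapping $K:\mathbb R^\ell\rightrightarrows X$ has a semialgebraic graph and nonempty compact values, and it is continuous in the Hausdorff metric. We put $k:=\max_u\dim K(u)$.

**(A2)** The mapping $f_0:X\times X\times\mathbb R^\ell\to Z$ is smooth, and $f_0(x,x,u)=0$.

The parameter is $p=(u,P,s)\in\Lambda:=\mathbb R^\ell\times\mathbb R^{m\times n}\times\mathbb R$. The feasible set is $K(u)$, and
$$f(x,y,p):=f_0(x,y,u)+P(y-x)+s\|y-x\|^2e .$$
Define the smooth mappings
$$A_0(u,x):=\nabla_yf_0(x,x,u),\qquad b(u,x,r,v):=\int_0^1(1-t)\nabla_y^2f_0(x,x+trv,u)(v,v)\,dt .$$
For $\|v\|=1$ and $A:=A_0(u,x)+P$, Taylor's formula reads
$$f(x,x+rv,p)=rAv+r^2\bigl(b(u,x,r,v)+se\bigr). \tag{6}$$

We also use the scalarized gap function
$$\theta(p,x):=\max_{y\in K(u)}\bigl(-\xi(f(x,y,p))\bigr),\qquad x\in K(u).$$
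It is continuous and nonnegative, and it vanishes exactly when $x\in S(p)$. If $\zeta\in V(p,x)$, then $0\le\xi(f(x,y,p)-\zeta)\le\xi(f(x,y,p))+\xi(-\zeta)$ for all $y\in K(u)$. Hence
$$\theta(p,x)\le c_0\,d(0,V(p,x)),\qquad c_0:=\max_{\lambda\in\Delta}\|\lambda\| . \tag{7}$$

The first proposition holds for any number of criteria. Put $\Gamma(P,s):=\{(u,x)\mid x\in S(u,P,s)\}$.

**Proposition 3.1.** (i) *For almost every $\hat p$, the mapping $S$ is Lipschitz around $\hat p$. That is, for some $\mu>0$,*
$$d(x',S(p))\le\mu\|p-p'\|\quad\text{for all }p,p'\text{ near }\hat p\text{ and }x'\in S(p').$$

(ii) *For almost every $(P,s)$ and every $L>0$, there is $\mu>0$ such that*
$$d((u,x'),\Gamma(P,s))\le\mu\|(P',s')-(P,s)\|$$
*for all $(P',s')$ near $(P,s)$ and all $(u,x')\in\Gamma(P',s')$ with $\|u\|\le L$.*

**Proof.** It suffices to fix an integer $L$ and to consider $\|u\|,\|P\|,|s|<L$. Choose $L'$ larger than $\|A_0(u,x)\|+L$ and $\|b(u,x,r,v)\|+L\|e\|$ whenever $\|u\|\le L$, $\|v\|=1$ and $x,x+rv\in K(u)$. Define
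$$\begin{aligned}B&:=\{(u,x,A)\mid\|u\|\le L,\ x\in K(u),\ \|A\|\le L'\},\\ Y(u,x,A)&:=\{(r,v,\zeta)\mid r>0,\ \|v\|=1,\ x+rv\in K(u),\ \|\zeta\|<L',\ \zeta-r^{-1}Av\in\operatorname{int}C\},\\ h(u,x,A,r,v,\zeta)&:=\zeta+b(u,x,r,v).\end{aligned}$$
The graph of $Y$ is bounded and semialgebraic. The mapping $Y$ is lower semicontinuous, because $K$ is lower semicontinuous and the conditions on $r$ and $\zeta$ are open.

Fix $(u,x,A)\in B$, $r>0$ and a unit vector $v$ with $x+rv\in K(u)$. Then $r^{-1}Av+b+se\in-\operatorname{int}C$ if and only if $\zeta+b+se\in-\operatorname{int}C$ for some $\zeta$ with $(r,v,\zeta)\in Y(u,x,A)$. Sufficiency is clear. For necessity, take $\zeta=-b-(s+\varepsilon)e$ with small $\varepsilon>0$. In view of (6), this gives
$$\sigma(u,x,A)\le s\iff x\in S(u,A-A_0(u,x),s).$$

For (i), apply Theorem 2.1 with $g(u,x,A):=(u,A-A_0(u,x))$. Then
$$\Sigma(p)=\{(u,x,A_0(u,x)+P)\mid x\in S(p)\},$$
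and $\rho(z,p)\le2\|p-p'\|$ for $z\in\Sigma(p')$. For (ii), argue in the same way with $g(u,x,A):=A-A_0(u,x)$. □

Next we single out the solutions near which a small value of the gap function can be absorbed into $(P,s)$. Let $\Theta(u,x)$ be the set of limits of $(y_i-x_i)/\|y_i-x_i\|$, where $x_i\ne y_i$ belong to $K(u_i)$ and $(u_i,x_i,y_i)\to(u,x,x)$.

**Definition 3.1.** Let $(\hat p,\hat x)\in\operatorname{gph}S$ and $\hat A:=\nabla_yf(\hat x,\hat x,\hat p)$. The pair $(\hat p,\hat x)$ is *ordinary* if one of the following conditions holds:

(a) $\hat Av\ne0$ for all $v\in\Theta(\hat u,\hat x)$, and $f(\hat x,y,\hat p)\ne0$ for all $y\in K(\hat u)\setminus\{\hat x\}$;

(b) $\hat Av\notin-C$ for all $v\in\Theta(\hat u,\hat x)$.

These conditions are related to hypotheses (5) and (12) of [12], with limits of secants in place of tangent vectors.

**Proposition 3.2.** *Let $(\hat p,\hat x)$ be ordinary. There is $c>0$ with the following property. If $(p,x)$ is near $(\hat p,\hat x)$, $p=(u,P,s)$ and $x\in K(u)$, then there exist $p'=(u,P',s')$ and $x'\in S(p')$ with*
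$$\|p'-p\|+\|x'-x\|\le c\,d(0,V(p,x)).$$

**Proof.** Put $\varepsilon:=d(0,V(p,x))$. All constants below are independent of $(p,x)$.

*Case (a).* By (6) and compactness, there is $c_1>0$ such that $\|y-x\|\le c_1\|f(x,y,p)\|$ for all $y\in K(u)$. The set $V(p,x)$ is nonempty and compact. Choose $x'\in K(u)$ such that $f(x,x',p)\in V(p,x)$ has norm $\varepsilon$. Then $\|x'-x\|\le c_1\varepsilon$. The mapping
$$\psi(y):=f(x,y,p)-f(x,x',p)-f(x',y,p)$$
vanishes at $x'$, and its first two derivatives are $O(\varepsilon)$ on a fixed ball containing $K(u)$. Since $e\in\operatorname{int}C$, there is $c_2>0$ such that
$$\nabla\psi(x')(y-x')+c_2\varepsilon\|y-x'\|^2e\in\psi(y)+C,\qquad\forall y\in K(u).$$
With $P':=P+\nabla\psi(x')$ and $s':=s+c_2\varepsilon$ we obtain
$$f(x',y,p')\in f(x,y,p)-f(x,x',p)+C,\qquad\forall y\in K(u).$$
The set on the right misses $-\operatorname{int}C$, because $f(x,x',p)$ is weakly minimal. Thus $x'\in S(p')$.

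*Case (b).* By (6) and compactness, there is $\delta>0$ such that $f(x,y,p)\notin-C$ for $y\in K(u)$ with $0<\|y-x\|<\delta$. For the remaining $y\in K(u)$, (7) gives $\xi(f(x,y,p))\ge-c_0\varepsilon$. Hence $x\in S(u,P,s+c_0\varepsilon/\delta^2)$. □

**Proposition 3.3.** *The pairs in $\operatorname{gph}S$ which are not ordinary form a set of Hausdorff dimension at most*
$$\kappa:=\dim\Lambda+2k-m-1=\ell+2k+mn-m .$$

**Proof.** We use $A=A_0(u,x)+P$ as a coordinate in place of $P$; this is a smooth change of coordinates on $\Lambda\times X$. The semialgebraic set
$$\Omega:=\{(u,x,r,v)\mid r>0,\ \|v\|=1,\ x\in K(u),\ x+rv\in K(u)\}$$
has dimension at most $\ell+2k$.

We need one observation. Let $\Omega'\subset\Omega$ and $\mathcal Z\subset\Omega'\times Z\times\mathbb R^{mn+1}$ be semialgebraic, and suppose that the fibres of $\mathcal Z$ over $\Omega'\times Z$ have dimension at most $j$. Then
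$$\dim_H\{(\omega,\alpha)\mid(\omega,b(\omega),\alpha)\in\mathcal Z\}\le\dim\Omega'+j. \tag{8}$$
Indeed, split $\mathcal Z$ into finitely many smooth manifolds on which the projection $(\omega,\beta,\alpha)\mapsto(\omega,\beta)$ has constant rank. Locally on each of them, $\alpha$ is a Lipschitz function of $(\omega,\beta)$ and of at most $j$ of its own coordinates. So the set in (8) is a countable union of Lipschitz images of subsets of $\Omega'\times\mathbb R^j$.

By stratification and Sard's theorem, $\operatorname{gph}K$ has a relatively open semialgebraic subset $O$ whose complement has dimension less than $\ell+k$, and which is a smooth $(\ell+k)$-manifold on which $(u,x)\mapsto u$ is a submersion. For $(u,x)\in O$, the set $\Theta(u,x)$ is the unit sphere of the tangent space $T$ of $K(u)$ at $x$.

Let $(p,x)\in\operatorname{gph}S$ be a pair which is not ordinary. There are three cases.

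*Case 1: $Av=0$ for some $v\in\Theta(u,x)$.* The point $(u,x,0,v)$ belongs to $\operatorname{cl}\Omega\setminus\Omega$, which has dimension at most $\ell+2k-1$. For fixed $v$, the pairs $(A,s)$ with $Av=0$ form a space of dimension $mn+1-m$. The total dimension is at most $\kappa$.

If Case 1 does not occur, then the failure of (a) and formula (6) give $\omega=(u,x,r,v)\in\Omega$ with $(A,s)\in\mathcal A(\omega,b(\omega))$, where
$$\mathcal A(\omega,\beta):=\{(A,s)\mid Av+r(\beta+se)=0\}.$$
This affine space has dimension $mn+1-m$.

*Case 2: $(u,x)\notin O$.* The corresponding part of $\Omega$ has dimension at most $\ell+2k-1$, and (8) gives the bound $\kappa$.

*Case 3: $(u,x)\in O$.* Since $x$ is a solution and (b) fails,
$$A(T)\cap(-\operatorname{int}C)=\emptyset,\qquad Av'\in-C\ \text{ for some unit vector }v'\in T. \tag{9}$$
Condition (9) defines a semialgebraic subset of $\mathcal A(\omega,\beta)$, and this subset has empty interior. Indeed, for $t>0$ the pair
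$$\bigl(A-t\,e\,v'^T,\ s+t\langle v',v\rangle/r\bigr)$$
remains in $\mathcal A(\omega,\beta)$, and its first entry maps $v'$ into $-\operatorname{int}C$. Thus (8) applies with $j=mn-m$ and again gives $\kappa$. □

We can now prove the main result.

**Theorem 3.1.** *Assume* (A1) *and* (A2), *and let $C$ be semialgebraic. For almost every $\hat p\in\Lambda$, the points $\hat x\in S(\hat p)$ for which* (1) *fails form a set of Hausdorff dimension at most $2k-m-1$.*

*If $m\ge2k$, then for almost every $\hat p$ both* (1) *and* (2) *hold at every $\hat x\in S(\hat p)$. If in addition $S(\hat p)\ne\emptyset$, there is $\mu>0$ such that*
$$d(x,S(p))\le\mu\,d(0,V(p,x))\quad\text{for all }p\text{ near }\hat p\text{ and all }x\in K(u). \tag{10}$$

**Proof.** Let $S$ be Lipschitz around $\hat p$ with constant $\mu$, and let $(\hat p,\hat x)$ be ordinary. If $(p,x)$ is near $(\hat p,\hat x)$ and $d(0,V(p,x))$ is small, Proposition 3.2 gives
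$$d(x,S(p))\le\|x-x'\|+\mu\|p-p'\|\le c(1+\mu)\,d(0,V(p,x)).$$
So (1) holds.

A subset of $\Lambda\times X$ of Hausdorff dimension at most $\dim\Lambda+t$ has slices of dimension at most $t$ over almost every point of $\Lambda$ [14, Theorem 7.7]. If $t<0$, almost all slices are empty. The assertions on (1) therefore follow from Propositions 3.1(i) and 3.3.

In (2), the inclusion $\subset$ holds because $\operatorname{gph}S\times\{0\}\subset\operatorname{gph}V$. Conversely, let $0\in DV(\hat p,\hat x,0)(p,x)$. Then there are $t_i\downarrow0$ and $(p_i,x_i)\to(p,x)$ with $d(0,V(\hat p+t_ip_i,\hat x+t_ix_i))=o(t_i)$. By (1), the distance from $(\hat p+t_ip_i,\hat x+t_ix_i)$ to $\operatorname{gph}S$ is $o(t_i)$, so $x\in DS(\hat p,\hat x)(p)$. This is the argument of [12].

Finally, suppose that (10) fails. Then there are $p_i\to\hat p$ and $x_i\in K(u_i)$ with $d(x_i,S(p_i))>i\,d(0,V(p_i,x_i))$. The sets $S(p_i)$ are eventually nonempty by the Lipschitz property, so $d(0,V(p_i,x_i))\to0$. By (7), a subsequence of $x_i$ converges to a point of $S(\hat p)$. This contradicts (1) at that point. □

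The derivative is often wanted precisely at exceptional values of $u$. With $\ell$ more criteria, no value of $u$ has to be excluded.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, let $m\ge2k+\ell$. For almost every fixed $(P,s)$, the PWVEP with parameter $u\in\mathbb R^\ell$ satisfies* (2) *at every point of the graph of its solution mapping.*

**Proof.** Now $\kappa\le mn$, while $(P,s)$ ranges over a space of dimension $mn+1$. By Proposition 3.3, for almost every $(P,s)$ all pairs $((u,P,s),x)\in\operatorname{gph}S$ are ordinary. Propositions 3.2 and 3.1(ii) then give, near each point of $\Gamma(P,s)$,
$$d((u,x),\Gamma(P,s))\le c'\,d(0,V((u,P,s),x))$$
whenever the right-hand side is small. The proof of (2) in Theorem 3.1 used only such a bound on the distance to the graph. □

We now show that neither threshold can be lowered, whatever the cone and the feasible set. The $C^j$ topology means uniform convergence on compact sets of the derivatives up to order $j$.

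**Theorem 3.3.** *Let $K$ be a fixed compact semialgebraic set of dimension $k\ge1$, and let $m<2k+\ell$. Among the mappings satisfying* (A2) *there is a nonempty $C^2$-open set of $f_0$ with the following property. For some $\hat p=(\hat u,0,0)$, $\hat x\in S(\hat p)$ and $v\in X$,*
$$0\in DV(\hat p,\hat x,0)(0,v)\qquad\text{and}\qquad v\notin DS(\hat p,\hat x)(0).$$
*Thus* (1) *and* (2) *both fail, whether $(P,s)$ is a parameter or is held fixed. If $\ell=0$ and $m\ge k$, the set of such $\hat x$ contains a manifold of dimension $2k-m-1$.*

By openness, the failure persists for all small $(P,s)$. The case $\ell=0$ therefore shows that Theorem 3.1 is sharp, and the general case does the same for Theorem 3.2.

**Proof.** Choose orthonormal coordinates such that $0\in K$ and, near $0$, the set $K$ is a smooth graph $\chi(t)=(t,O(\|t\|^2))$, $t\in\mathbb R^k$. Then there is $c_1>0$ such that
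$$|\langle\nu,y-x\rangle|\le c_1\|\nu\|\,\|y-x\|^2 \tag{11}$$
for all $x\in K$ near $0$, all normals $\nu$ to $K$ at $x$, and all $y\in K$.

Fix $\lambda_0\in\Delta\cap\operatorname{int}C^*$. Let $\mathcal M$ be the manifold of linear maps $\mathbb R^k\to Z$ of rank $\min\{m,k\}-1$. Its codimension is $|m-k|+1\le k+\ell$. Choose $A_*\in\mathcal M$ with $\lambda_0^TA_*=0$ and with first column zero. Writing $t$ for the first $k$ coordinates of $y$, put
$$\phi(y,u):=A_*t+\|y\|^2e+q(t,u),\qquad f_*(x,y,u):=\phi(y,u)-\phi(x,u).$$

Here $q:=0$ if $m\le k$. If $m>k$, put $q:=t_1\sum_{i=1}^{m-k}\tau_ie_i$, where the $\tau_i$ are distinct coordinates among $t_2,\dots,t_k,u_1,\dots,u_\ell$, and $e,e_1,\dots,e_{m-k}$ form a basis of a complement of $\operatorname{im}A_*$. We take the $e_i$ so short that
$$\langle\lambda,\nabla_y^2\phi\,(v,v)\rangle\ge\tfrac32\|v\|^2,\qquad\forall\lambda\in\Delta,\ v\in X. \tag{12}$$

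For $f_0$ near $f_*$, let $\Psi(t,u):=A_0(u,\chi(t))\nabla\chi(t)$. When $f_0=f_*$, we have
$$\Psi(t,u)=A_*+2e\,t^T+\nabla_tq(t,u)+O(\|t\|^3).$$
The normal space of $\mathcal M$ at $A_*$ is identified with the space of linear maps $\ker A_*\to Z/\operatorname{im}A_*$. By the choice of $q$, the derivative of $\Psi$ at the origin maps onto this space. So $\Psi$ is transversal to $\mathcal M$ there. Consequently, if $f_0$ is $C^2$-close to $f_*$, then $\Psi^{-1}(\mathcal M)$ contains a nonempty manifold of dimension $k+\ell-|m-k|-1$ as near to the origin as we wish. Let $(\hat t,\hat u)$ be any of its points, and put $\hat x:=\chi(\hat t)$.

The image of $\Psi(\hat t,\hat u)$ is close to that of $A_*$. Hence it is annihilated by some $\lambda\in\Delta\cap\operatorname{int}C^*$ close to $\lambda_0$. For $x\in K$ near $\hat x$, the vector $A_0(\hat u,x)^T\lambda$ is small, and its component tangent to $K$ is $O(\|x-\hat x\|)$. From (11), (12) and Taylor's formula we get, for all $y\in K$,
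$$\langle\lambda,f_0(x,y,\hat u)\rangle\ge\tfrac14\|y-x\|^2-c_2\|x-\hat x\|\,\|y-x\|\ge-c_2^2\|x-\hat x\|^2. \tag{13}$$
In particular, $\hat x\in S(\hat p)$.

A minimizer of $\xi$ over $f_0(x,K,\hat u)$ lies in $V(\hat p,x)\cap(-C)$. Since $\lambda\in\operatorname{int}C^*$, we have $\|\zeta\|\le-c_3\langle\lambda,\zeta\rangle$ on $-C$ for some $c_3>0$. So (13) gives $d(0,V(\hat p,x))=O(\|x-\hat x\|^2)$ for $x\in K$. Therefore $0\in DV(\hat p,\hat x,0)(0,v)$ for every $v$ tangent to $K$ at $\hat x$.

Take a unit vector $a\in\ker\Psi(\hat t,\hat u)$ and put $v:=\nabla\chi(\hat t)a$. By (12) and continuity, $\nabla_t\Psi(\hat t,\hat u)(a,a)\in\operatorname{int}C$. Suppose that $v\in DS(\hat p,\hat x)(0)$. Then there are $\varepsilon_i\downarrow0$, $p_i=\hat p+o(\varepsilon_i)$ and $t^i=\hat t+\varepsilon_ia+o(\varepsilon_i)$ such that $x_i:=\chi(t^i)\in S(p_i)$. But for large $i$,
$$\nabla_yf(x_i,x_i,p_i)\nabla\chi(t^i)a=\varepsilon_i\nabla_t\Psi(\hat t,\hat u)(a,a)+o(\varepsilon_i)\in\operatorname{int}C .$$
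Hence $f(x_i,\chi(t^i-ra),p_i)\in-\operatorname{int}C$ for small $r>0$, which is a contradiction. □

The open set in Theorem 3.3 contains vector optimization problems, but its members are not affine in $y$. For VVIs one criterion can be saved, and the proximal term is not needed.

**Theorem 3.4.** *Let $C$ be semialgebraic, and let $K\subset\mathbb R^n$ be a compact convex semialgebraic set with nonempty interior. For smooth $F:X\to\mathbb R^{m\times n}$, consider the VVI with parameter $P$ given by $f(x,y,P):=(F(x)+P)(y-x)$.*

(i) *If $m\ge2n-1$, then for every $F$ and almost every $\hat P$, condition* (1) *holds at every solution.*

(ii) *If $2\le m\le2n-2$, then for a nonempty $C^1$-open set of $F$, condition* (1) *fails at some solution for $\hat P=0$.*

**Proof.** (i) The set $\{(x,A)\mid x\in K,\ A(K-x)\cap(-\operatorname{int}C)=\emptyset\}$ is closed and semialgebraic. Apply Theorem 2.1 to its intersections with large closed balls, taking $Y=\emptyset$ and $g(x,A)=A-F(x)$. It follows that $S$ is Lipschitz around almost every $\hat P$. As in Theorem 3.1, it remains to verify the conclusion of Proposition 3.2 at each $\hat x\in S(\hat P)$ without using $s$.

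The triples $(x,v,A)$ with $x\in\operatorname{bd}K$, $\|v\|=1$ and $Av=0$ form a semialgebraic set of dimension $2n-2+mn-m<mn$. Thus, for almost every $\hat P$, the matrix $F(x)+\hat P$ is injective for all $x\in\operatorname{bd}K$. If $\hat x\in\operatorname{bd}K$, Case (a) of Proposition 3.2 applies. The mapping $\psi$ there is affine, so we can take $c_2=0$.

Let $\hat x\in\operatorname{int}K$ and let $(P,x)$ be near $(\hat P,\hat x)$. Put $A:=F(x)+P$ and $\varepsilon:=d(0,V(P,x))$. By (7), there is a constant $c$ with $\xi(Av)\ge-c\varepsilon$ for $\|v\|\le1$. The minimax theorem gives $\lambda\in\Delta$ with $\|A^T\lambda\|\le c\varepsilon$. Since $\lambda^T(A-e\lambda^TA)=0$, we have $x\in S(P-e\lambda^TA)$, as required.

(ii) Let $\operatorname{bd}K$ be smooth near a point $x_*$, and fix $\lambda_0\in\Delta\cap\operatorname{int}C^*$. The manifold $\mathcal M$ of $m\times n$ matrices of rank $\min\{m,n\}-1$ has codimension $|m-n|+1\le n-1$. Choose $A_*\in\mathcal M$ with $\lambda_0^TA_*=0$ whose kernel is not contained in the tangent space of $\operatorname{bd}K$ at $x_*$. Choose an affine $F_*$ with $F_*(x_*)=A_*$ whose restriction to $\operatorname{bd}K$ is transversal to $\mathcal M$ at $x_*$.

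If $F$ is $C^1$-close to $F_*$, there is $\hat x\in\operatorname{bd}K$ near $x_*$ with $\hat A:=F(\hat x)\in\mathcal M$. Let $\nu$ be the outer unit normal at $\hat x$. Since $\hat A$ is close to $A_*$ in $\mathcal M$, there are $\lambda\in\Delta$ and $v\in\ker\hat A$ with $\lambda^T\hat A=0$ and $\langle\nu,v\rangle=-1$. In particular, $\hat x\in S(0)$. For small $\varepsilon>0$, put
$$x_\varepsilon:=\hat x+\varepsilon v,\qquad A_\varepsilon:=\hat A-\varepsilon e\nu^T,\qquad P_\varepsilon:=A_\varepsilon-F(x_\varepsilon).$$
The point $\hat x$ minimizes $\langle\lambda,A_\varepsilon\,\cdot\,\rangle$ over $K$. Hence $V(P_\varepsilon,x_\varepsilon)$ contains $A_\varepsilon(\hat x-x_\varepsilon)=-\varepsilon^2e$.

If (1) held, there would be $x'\in S(P_\varepsilon)$ with $x'=x_\varepsilon+O(\varepsilon^2)$. Such a point lies in $\operatorname{int}K$ and satisfies $(F(x')+P_\varepsilon)v=\varepsilon e+O(\varepsilon^2)\in\operatorname{int}C$. Moving from $x'$ in the direction $-v$ shows that $x'$ is not a solution. □

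The last example shows that $d(0,V)$ cannot be replaced by the scalarized gap function in Theorem 3.1, however large $m$ is.

**Example 3.1.** Let $K$ be the closed unit ball of $\mathbb R^n$, and let $m$ and $C$ be arbitrary. Let $f$ be any smooth bifunction which vanishes on the diagonal and is $C^2$-close to $(\|y\|^2-\|x\|^2)e$.

For each $\lambda\in\Delta$, the function $\langle\lambda,f(x,\cdot)\rangle$ is strongly convex on $K$. The mapping $x\mapsto\nabla_yf(x,x)^T\lambda$ is $C^1$-close to $2x$, so it has a zero, and this zero is a solution. Also $f(x,0)\in-\operatorname{int}C$ for $\|x\|\ge\frac12$. Hence $\emptyset\ne S\subset\operatorname{int}K$.

If $\hat x\in S$, separation gives $\lambda\in\Delta$ with $\nabla_yf(\hat x,\hat x)^T\lambda=0$. Then
$$\langle\lambda,f(x,y)\rangle\ge\tfrac12\|y-x\|^2-3\|x-\hat x\|\,\|y-x\|,\qquad\forall x,y\in K .$$
It follows that $\theta(x)\le\frac92\,d(x,S)^2$ on $K$. Thus $\theta$ gives no linear error bound near any boundary point of $S$, for any $f$ in this open set. On the other hand, if $m\ge2n$ and $C$ is semialgebraic, the linear bound (10) holds after almost every small perturbation $(P,s)$ of each such $f$.
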